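\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\T{\mathfrak T}
\def\diag{\mathrm{diag}}

\title{An elementary proof of the conditions of optimality for treatment contrasts under nuisance effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}

Consider an experiment for comparing treatments whose responses are shifted by additive nuisance effects, such as block effects or a time trend. Rosa and Harman proved that, for a strictly concave information function, an approximate design is optimal for a system of treatment contrasts exactly when it has optimal treatment proportions and is resistant to nuisance effects. Their proof rests on the General Equivalence Theorem and on Pukelsheim's description of the set of all optimal designs.

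We prove the theorem by expanding a single square. The same calculation shows that nuisance effects cannot increase information and that the resistant designs are precisely those which lose none. No duality theory is involved, and the only property of the criterion that enters is strict monotonicity. The accompanying results for arbitrary information functions and for rank deficient systems of contrasts are obtained as well.

\section{Introduction}\label{sIntro}

Treatments can seldom be compared under identical conditions: plots differ in fertility, and instruments drift during a series of measurements. The experimenter therefore has to decide both how often to use each treatment and under which conditions to use it.

\citet{RosaHarman} showed that for approximate designs these two decisions can be separated. An optimal design must use the treatments in proportions that would be optimal without nuisance effects. Such proportions, together with a linear condition called resistance to nuisance effects, guarantee optimality. Finally, for a strictly concave information function, the two requirements characterize the optimal designs. These are Theorems 1--3 of their paper, and our aim is to give one short, self-contained proof of all three.

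\bigskip

The comparison of a model with its simpler submodel is a well established method. For exact designs, \citet{Kunert} examined the orthogonality condition under which the two models have the same information matrix, and \citet{BaksalaryPukelsheim} characterized uniformly optimal multiway block designs by adjusted orthogonality. In the approximate theory, optimal product designs were studied by \citet{Pukelsheim83} for block experiments and by \citet{Schwabe} for additive models. \citet{Rosa19} extended the sufficient conditions of \citet{RosaHarman} to heteroscedastic models in which the covariate effects may also be of interest.

The demanding step in \citet{RosaHarman} is the necessity of resistance, and we know of no other published proof of it in this generality. There, the General Equivalence Theorem \citep[Theorem 7.14]{puk} is applied in the model without nuisance effects. The resulting solution of the polarity equation and the normality inequality are transferred to the full model, with the help of the uniqueness of the optimal information matrix. The conclusion is then drawn from a theorem describing all optimal designs \citep[Theorem 8.13]{puk}. Two further, separate arguments give an upper bound on the information and show that resistant designs attain it.

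\bigskip

We replace all of these steps by one identity, formula \eqref{eSquare} below, which writes the increase in variance caused by nuisance effects as a square. Being a square, the increase is non-negative definite, and the case in which it vanishes can be read off. This is a statement about a single design and involves no optimality criterion. The conditions of optimality follow from it by monotonicity alone.

The ingredients are classical. Completing a square is the usual way of proving the Gauss--Markov theorem, and \eqref{eSquare} is a form, valid also for singular designs, of the variance formula for adjusted contrasts in the analysis of covariance \citep[cf.][Chapter 9]{DeanVoss}. An inequality of this type is obtained from a partitioned generalized inverse in the proof of Lemma 1 of \citet{Rosa19}, without the case of equality; we do not need such an inverse. From \citet{RosaHarman} we take two ideas: to express resistance by the equation $MZ=K$ of Subsection \ref{ssPrelim} (cf.\ their Lemma 2), and to use product designs as competitors. Our contribution is the observation that the case of equality in \eqref{eSquare} does all the work previously done by duality. The proofs quote nothing beyond elementary matrix algebra.

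The remainder of this section fixes the setting. Section \ref{sOptimal} contains the results, and Section \ref{sExample} illustrates the role of strict monotonicity. The proofs are collected in the appendix.

\subsection{Notation}

We write $1_v$ for the vector of $v$ ones, $e_u$ for the $u$-th unit vector, and $w>0$ if all components of $w$ are positive. For a matrix $A$, its column space is $\mathcal{C}(A)$, its Moore--Penrose inverse is $A^+$, and $A^-$ is any matrix with $AA^-A=A$. For symmetric matrices, $A\preceq B$ means that $B-A$ is non-negative definite. Recall that inversion reverses this ordering on positive definite matrices.

\subsection{Statistical Model}

The setting is that of \citet{RosaHarman}. In trial $i$, a treatment $u(i)\in\{1,\ldots,v\}$ is applied under a nuisance condition $t(i)$ from a finite set $\T$, and we observe
\begin{equation}\label{eModel}
	Y_i=\tau_{u(i)}+h^T(t(i))\theta+\varepsilon_i .
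\end{equation}
Here $h:\T\to\mathbb{R}^d$ is a known function, $\theta$ is a nuisance parameter, and the errors are independent and identically distributed, with zero mean and finite variance. Of interest are the contrasts $Q^T\tau$, where the $v\times s$ matrix $Q$ satisfies $1_v^TQ=0$ and has no zero row. Except in Subsection \ref{ssRank}, the rank of $Q$ is $s$.

A \emph{design} $\xi$ is a probability distribution on $\{1,\ldots,v\}\times\T$. Its moment matrix and the coefficient matrix of the contrasts are
$$
M(\xi)=\sum_{u,t}\xi(u,t)
\begin{bmatrix} e_u\\ h(t)\end{bmatrix}
\begin{bmatrix} e_u\\ h(t)\end{bmatrix}^T,
\qquad
K=\begin{bmatrix} Q\\ 0_{d\times s}\end{bmatrix}.
$$
The design is \emph{feasible} if $\mathcal{C}(K)\subseteq\mathcal{C}(M(\xi))$, that is, if $M(\xi)X=K$ for some matrix $X$. Its variance matrix and its information matrix are then
\begin{equation}\label{eVar}
	V(\xi)=K^TM^-(\xi)K=X^TM(\xi)X, \qquad N_K(\xi)=V(\xi)^{-1}.
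\end{equation}

A \emph{criterion} is a real function $\Phi$ of positive definite $s\times s$ matrices. A feasible design is \emph{$\Phi$-optimal} if no feasible design has a larger value of $\Phi(N_K(\xi))$. We call $\Phi$ \emph{isotonic} if $\Phi(A)\le\Phi(B)$ for all positive definite $A\preceq B$, and \emph{strictly isotonic} if, moreover, equality holds only for $A=B$.

An \emph{information function} is a non-negative, non-constant, positively homogeneous, concave and upper semicontinuous function on the non-negative definite matrices \citep[Chapter 5]{puk}. Such a function is linear on every ray, so its \emph{strict concavity} is understood up to proportionality. We shall use only that
$$
\Phi\Big(\frac{A+B}{2}\Big)>\frac{\Phi(A)+\Phi(B)}{2}
$$
whenever $A$ and $B$ are positive definite and not proportional.

\section{Optimal Approximate Designs}\label{sOptimal}

\subsection{Preliminaries}\label{ssPrelim}

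The \emph{treatment proportions} of a design $\xi$ are the numbers $w_u=\sum_t\xi(u,t)$. The probability vector $w$ is a design for the marginal model
\begin{equation}\label{eMarginal}
	Y_i=\tau_{u(i)}+\varepsilon_i ,
\end{equation}
in which its moment matrix is $D=\diag(w_1,\ldots,w_v)$. As $Q$ has no zero row, feasibility in \eqref{eMarginal} amounts to $w>0$, and then
$$
V(w)=Q^TD^{-1}Q,\qquad N_Q(w)=V(w)^{-1}.
$$
Accordingly, $w$ is $\Phi$-optimal in \eqref{eMarginal} if it maximizes $\Phi(N_Q(w))$ over the positive probability vectors.

For a design $\xi$ with $w>0$, let $H(\xi)$ be the $d\times v$ matrix whose $u$-th column is $w_u^{-1}\sum_t\xi(u,t)h(t)$, the mean nuisance regressor under treatment $u$. Following \citet{RosaHarman}, we call $\xi$ \emph{resistant to nuisance effects}, or briefly \emph{resistant}, if
$$
w>0 \quad\text{and}\quad H(\xi)Q=0 .
$$

\begin{proposition}\label{pLoss}
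	Let $\xi$ be a design with treatment proportions $w$.
	\begin{enumerate}
		\item[(i)] If $\xi$ is resistant, then it is feasible.
		\item[(ii)] If $\xi$ is feasible, then $w>0$ and $N_K(\xi)\preceq N_Q(w)$, with equality if and only if $\xi$ is resistant.
	\end{enumerate}
\end{proposition}

The proposition comes from the identity
\begin{equation}\label{eSquare}
	V(\xi)-V(w)=(X-Z)^TM(X-Z),
	\qquad
	Z=\begin{bmatrix} D^{-1}Q\\ 0_{d\times s}\end{bmatrix},
\end{equation}
where $M=M(\xi)$ and $MX=K$. The matrix $Z$ is the solution that we would obtain by ignoring the nuisance effects, and resistance says precisely that it is a solution in the full model too, i.e., that $MZ=K$.

\subsection{Conditions of Optimality}

To cover information functions, we need only their monotonicity. This property is standard \citep[cf.][Chapter 5]{puk}, but we include its proof.

\begin{lemma}\label{lMonotone}
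	Every information function is isotonic, and every strictly concave information function is strictly isotonic.
\end{lemma}

Parts (i), (ii) and (iii) of the next theorem contain Theorems 1, 2 and 3 of \citet{RosaHarman}, respectively.

\begin{theorem}\label{tMain}
	Let $\Phi$ be an isotonic criterion, for instance an information function, and let $\xi$ be a design in model \eqref{eModel} with treatment proportions $w$.
	\begin{enumerate}
		\item[(i)] If $\xi$ is $\Phi$-optimal, then $w$ is $\Phi$-optimal in \eqref{eMarginal}.
		\item[(ii)] If $w$ is $\Phi$-optimal in \eqref{eMarginal} and $\xi$ is resistant, then $\xi$ is $\Phi$-optimal and $N_K(\xi)=N_Q(w)$.
		\item[(iii)] Suppose that $\Phi$ is strictly isotonic, for instance a strictly concave information function. Then $\xi$ is $\Phi$-optimal if and only if $w$ is $\Phi$-optimal in \eqref{eMarginal} and $\xi$ is resistant.
	\end{enumerate}
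\end{theorem}

Note that an isotonic criterion need not be concave, homogeneous or continuous, and that the existence of an optimal design is not assumed.

If $Q$ has rank $v-1$, the null space of $Q^T$ is spanned by $1_v$. Then $H(\xi)Q=0$ means that all columns of $H(\xi)$ coincide, i.e., that $\xi$ is \emph{balanced}. In this case, part (iii) gives Corollary 1 of \citet{RosaHarman}.

\subsection{Rank Deficient Subsystems}\label{ssRank}

Suppose now that $Q$ has rank $r<s$, as it does for the centered contrasts $Q=I_v-1_v1_v^T/v$. The variance matrices are then singular, and the role of the information matrices is taken by $C_K(\xi)=V(\xi)^+$ and $C_Q(w)=V(w)^+$.

Fix an $s\times r$ matrix $U$ whose columns form an orthonormal basis of $\mathcal{C}(Q^T)$. For a criterion $\Phi$ on $r\times r$ matrices, we define $\Phi$-optimality in the two models by maximizing $\Phi(U^TC_K(\xi)U)$ and $\Phi(U^TC_Q(w)U)$. If $\Phi$ depends only on eigenvalues, this is the convention of \citet{RosaHarman}, who evaluate $\Phi$ at the positive eigenvalues of $C_K(\xi)$ and $C_Q(w)$; see \eqref{eReduction}.

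\begin{theorem}\label{tRank}
	All three parts of Theorem \ref{tMain} hold for rank deficient $Q$, with $C_K$ and $C_Q$ in place of $N_K$ and $N_Q$.
\end{theorem}

The first two parts give Theorem 4 of \citet{RosaHarman}, and the third adds the necessity of resistance.

\section{Example}\label{sExample}

The word ``strictly'' cannot be omitted from Theorem \ref{tMain}(iii). Identity \eqref{eSquare} shows why: the variance may increase only in a direction which the criterion does not take into account.

\begin{example}
	Let two treatments be compared with a control, $Q=(e_2-e_1,\,e_3-e_1)$, under the linear trend $h(t)=t$ on $\T=\{-2,-1,0,1,2\}$. We use the criterion of $E$-optimality, i.e., we minimize the largest eigenvalue $\lambda_{\max}(V(\xi))$. Every feasible design $\xi'$ with treatment proportions $w'$ satisfies
	$$
	\lambda_{\max}(V(\xi'))\ge\frac12\,1_2^TV(w')1_2
	=\frac12\Big(\frac{4}{w_1'}+\frac{1}{w_2'}+\frac{1}{w_3'}\Big)\ge 8,
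	$$
	by Proposition \ref{pLoss} and the Cauchy--Schwarz inequality.

	Let $\xi$ put weight $1/4$ on each of the pairs $(u,t)=(1,-1),(1,1)$, and weight $1/8$ on each of $(2,0),(2,2),(3,-2),(3,0)$. Then $w=(1/2,1/4,1/4)^T$ and $H(\xi)Q=a^T$, where $a=(1,-1)^T$, so $\xi$ is not resistant. The vector $y=(0,1,-1,-1)^T$ satisfies $M(\xi)y=-e_4$. Hence $X=Z+ya^T$ solves $M(\xi)X=K$, and \eqref{eSquare} gives
	$$
	V(\xi)=V(w)+aa^T=
	\begin{bmatrix}6&2\\2&6\end{bmatrix}+\begin{bmatrix}1&-1\\-1&1\end{bmatrix}
	=\begin{bmatrix}7&1\\1&7\end{bmatrix}.
	$$
	The trend raises the smaller eigenvalue from $4$ to $6$, but the larger one remains $8$. Thus $\xi$ is $E$-optimal. \qed
\end{example}

\section*{Appendix}

\paragraph{Proof of Proposition \ref{pLoss}\\}
Write $M=M(\xi)$ and $H=H(\xi)$. If $w_u=0$, then row $u$ of $M$ is zero while row $u$ of $K$ is not, so $\xi$ is not feasible. We may therefore assume $w>0$ in both parts.

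The first $v$ columns of $M$ form the matrix $\left[\begin{smallmatrix} D\\ HD\end{smallmatrix}\right]$. Thus $Z=\left[\begin{smallmatrix} D^{-1}Q\\ 0\end{smallmatrix}\right]$ satisfies
$$
MZ=\begin{bmatrix} Q\\ HQ\end{bmatrix},
\qquad
Z^TMZ=Z^TK=Q^TD^{-1}Q=V(w).
$$
In particular, $\xi$ is resistant if and only if $MZ=K$, which proves (i).

Now let $MX=K$. Then $X^TMX=V(\xi)$ by \eqref{eVar}, and $Z^TMX=Z^TK=V(w)$, so
$$
(X-Z)^TM(X-Z)=V(\xi)-2V(w)+V(w)=V(\xi)-V(w).
$$
This is \eqref{eSquare}. Since $M$ is non-negative definite, so is the left-hand side, and it vanishes if and only if $M(X-Z)=0$, that is, $MZ=K$. Hence $V(w)\preceq V(\xi)$, with equality exactly when $\xi$ is resistant. As $V(w)$ is positive definite, (ii) follows by inversion.
\qed

\paragraph{Proof of Lemma \ref{lMonotone}\\}
For non-negative definite $A\preceq B$, homogeneity, concavity and non-negativity give $\Phi(B)\ge\Phi(A)+\Phi(B-A)\ge\Phi(A)$.

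Let $\Phi$ be strictly concave, and let $A\preceq B$ be distinct and positive definite. If they are not proportional, then
$$
\Phi(B)\ge\Phi\Big(\frac{A+B}{2}\Big)>\frac{\Phi(A)+\Phi(B)}{2},
$$
so $\Phi(B)>\Phi(A)$. Otherwise $B=cA$ with $c>1$, and it suffices to show that $\Phi(A)>0$. Some $C$ has $\Phi(C)>0$, and $\delta C\preceq A$ for a small $\delta>0$, whence $\Phi(A)\ge\delta\Phi(C)>0$.
\qed

\paragraph{Proof of Theorem \ref{tMain}\\}
Lemma \ref{lMonotone} accounts for the statements about information functions.

Let $\xi$ be $\Phi$-optimal, and let $w'>0$ be any probability vector. Consider the design $\xi'$ that uses the treatments in proportions $w'$, all under one fixed condition $t_0\in\T$. It is resistant, because $H(\xi')Q=h(t_0)1_v^TQ=0$. By Proposition \ref{pLoss} and the optimality of $\xi$,
$$
\Phi(N_Q(w'))=\Phi(N_K(\xi'))\le\Phi(N_K(\xi))\le\Phi(N_Q(w)).
$$
This proves (i). The choice $w'=w$ gives $\Phi(N_K(\xi))=\Phi(N_Q(w))$. If $\Phi$ is strictly isotonic, the inequality $N_K(\xi)\preceq N_Q(w)$ must therefore be an equality, and $\xi$ is resistant by Proposition \ref{pLoss}. This proves the necessity in (iii).

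Conversely, let $w$ be $\Phi$-optimal and let $\xi$ be resistant. By Proposition \ref{pLoss}, $\xi$ is feasible, $N_K(\xi)=N_Q(w)$, and every feasible design $\tilde\xi$ with treatment proportions $\tilde w$ satisfies
$$
\Phi(N_K(\tilde\xi))\le\Phi(N_Q(\tilde w))\le\Phi(N_Q(w))=\Phi(N_K(\xi)).
$$
This proves (ii) and the sufficiency in (iii).
\qed

\paragraph{Proof of Theorem \ref{tRank}\\}
Put $\tilde Q=QU$ and $\tilde K=KU$. Since $UU^T$ is the orthogonal projector onto $\mathcal{C}(Q^T)$, we have $Q=\tilde QU^T$ and $K=\tilde KU^T$. Hence $\tilde Q$ is a matrix of contrasts of full column rank $r$ with no zero row, and it has the same feasible designs and the same resistant designs as $Q$. For feasible designs, $V(\xi)=UN_{\tilde K}(\xi)^{-1}U^T$ and $V(w)=UN_{\tilde Q}(w)^{-1}U^T$. Because $U^TU=I_r$, it follows that
\begin{equation}\label{eReduction}
	C_K(\xi)=UN_{\tilde K}(\xi)U^T,\qquad C_Q(w)=UN_{\tilde Q}(w)U^T.
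\end{equation}
The quantities to be maximized are thus $\Phi(N_{\tilde K}(\xi))$ and $\Phi(N_{\tilde Q}(w))$, and the assertions follow from Theorem \ref{tMain} applied to $\tilde Q$.
\qed

\end{document}
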